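# The Cost of Finding the Skeleton First: Independence Tests for Time Series under Adjacency Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid methods for causal discovery from time series take one of two routes. They find a causal order and then prune edges, or they find the skeleton and then orient it one undirected cycle group at a time. Both routes replace faithfulness by the weaker adjacency faithfulness. This paper determines how many yes/no conditional independence tests the second route needs.

Consider $d$ causally sufficient series with lags at most $\gamma$, at most $k$ instantaneous parents per node, any number of lagged parents, and cycle groups of at most $g$ nodes. For fixed $k$ and $3k\le g\le d$, the optimal number of tests on adjacency-faithful linear Gaussian models is $\Theta(\gamma d^2g^{k-1})$. With no restriction on the distribution or on the cycle groups, it is $\Theta(\gamma d^{k+1})$. The lower bounds hold for adaptive randomized algorithms. In contrast, $O(\gamma d^2)$ tests suffice for fixed $k$ if a causal order is given or if full faithfulness holds. A second construction gives a lower bound of $\Omega(d^k)$ for identifiable nonlinear additive noise models with no lagged edges.

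## 1 Introduction

Causal discovery from time series must recover lagged relations, which time orients, and instantaneous relations, which it does not. Constraint-based methods remove edges by testing conditional independence (CI). Noise-based methods find a causal order from asymmetries in the noise.

Bystrova et al. (2023) combine the two families in two ways. Their class NBCB finds an order and then prunes. Their class CBNB finds the skeleton and then orients each undirected cycle group. Both classes need only adjacency faithfulness, and CBNB returns the right skeleton even when the noise carries no information on direction. The authors give both classes the same worst-case complexity bound, inherited from the PC algorithm, and report no theoretical reason to prefer one sequence of steps.

It is natural to hope that this bound can be improved for both classes. Under faithfulness, PC is far from optimal: for bounded in-degree, quadratically many tests suffice (Mokhtarian et al., 2021). We show that such an improvement is available to NBCB and impossible for CBNB.

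Let $k$ be a fixed bound on the number of instantaneous parents. Our contributions are as follows.

- We construct adjacency-faithful Gaussian processes on which every CI-based skeleton search needs $\Omega(\gamma d^2g^{k-1})$ tests, for any bound $3k\le g\le d$ on the size of cycle groups (Theorem 1).
- We match this bound for linear Gaussian models, and for arbitrary distributions when $g=d$ (Theorem 2). Cycle groups, introduced to speed up orientation, thus govern the cost of the step that precedes it.
- We observe that either a causal order or full faithfulness reduces the cost to $O(\gamma d^2)$ (Proposition 1).
- We prove an $\Omega(d^k)$ lower bound for identifiable nonlinear models without lagged edges (Theorem 3).

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the results, and Sections 5 and 6 discuss them and conclude. The proofs are in Appendix A.

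## 2 Background

### 2.1 Causal graphs for time series

Let $\mathbb V_t=\{V^1_t,\dots,V^d_t\}$ be the variables at time $t\in\mathbb Z$, also written as a vector $V_t$. A dynamic structural causal model (SCM) expresses each variable as a function of its parents and a noise term $\xi$. Its full-time causal graph is acyclic and has no edge pointing back in time. An edge within $\mathbb V_t$ is *instantaneous*, and any other edge is *lagged*. We write
$$\mathbb P=\mathbb V_{t-\gamma}\cup\dots\cup\mathbb V_{t-1}.$$
The *skeleton* of the window causal graph is specified by the adjacencies between $\mathbb V_t$ and $\mathbb P\cup\mathbb V_t$.

Bystrova et al. group instantaneous edges by merging cycles that share an edge. We use this notion in the following form.

**Definition 1 (Undirected cycle group).** An undirected cycle group is a block of the instantaneous skeleton, that is, a bridge or a maximal 2-connected subgraph.

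### 2.2 Assumptions

**Assumption 1 (Causal sufficiency and Markov condition).** The noise terms are jointly independent, and each node is independent of its non-descendants given its parents.

**Assumption 2 (Consistency throughout time).** The process is stationary, the graph is invariant under time shifts, and all lags are at most $\gamma$, where $\gamma\ge1$.

**Assumption 3 (Adjacency faithfulness; Ramsey et al., 2006).** Adjacent nodes are dependent given every set of other nodes.

Let $\mathfrak M(d,\gamma,k)$ be the class of models that satisfy Assumptions 1–3 and have at most $k$ instantaneous parents per node. The number of lagged parents is unrestricted. Let $\mathfrak N(d,\gamma,k,g)$ be the subclass of stable linear Gaussian models whose cycle groups have at most $g$ nodes.

### 2.3 Counting tests

A *test* names three disjoint finite sets $\mathbb A,\mathbb B,\mathbb S$ of nodes, at arbitrary times. It returns, without error, whether $\mathbb A\perp\mathbb B\mid\mathbb S$. It is *elementary* if $\mathbb A$ and $\mathbb B$ are singletons.

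A *skeleton search* for a class of models is an algorithm that sees the model only through tests and returns the skeleton with probability at least $2/3$ on each model of the class. It may be adaptive and randomized, and its computation is unrestricted. The first step of CBNB, called CB1, is required to find the skeleton under Assumptions 1–3. It is therefore a skeleton search for $\mathfrak M(d,\gamma,k)$.

## 3 Related works

*Bounds under faithfulness.* For a DAG with $p$ nodes and in-degree $\Delta$, MARVEL uses $O(p^2+p\Delta^22^\Delta)$ tests, and $\Omega(p^2+p\Delta2^\Delta)$ are necessary (Mokhtarian et al., 2021). Zhang et al. (2024) and Franquesa Monés et al. (2026) prove lower bounds $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. The latter also give a $p^{O(s)}$ upper bound. For fixed in-degree, none of these lower bounds exceeds $p^2$, and MARVEL shows that no faithful example can. Our exponents grow with the in-degree, and we know of no earlier lower bound with this property for the causally sufficient skeleton problem.

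*Algorithms under adjacency faithfulness.* The PC skeleton search (Spirtes et al., 2000) remains correct under Assumption 3 (Ramsey et al., 2006). So does that of PCMCI$^+$, which enumerates only instantaneous conditioning sets (Runge, 2020). Our upper bound combines Runge's idea with total conditioning (Pellet and Elisseeff, 2008) and adds a restriction based on cycle groups.

*Techniques.* Comparing one reference model with many alternatives that each lack an edge is the method of the lower bounds cited above. We also use generic parameters in the manner of Meek (1995), and an expansion of conditional covariances related to walk-sums (Malioutov et al., 2006). The new ingredients are a Gaussian law with very many sparse causal explanations, and a proof that no test can examine more than two of the resulting alternatives.

## 4 The cost of the constraint-based step

### 4.1 A lower bound for the CBNB class

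**Theorem 1.** *Let $k,\gamma\ge1$ and $3k\le g\le d$. There is a model in $\mathfrak N(d,\gamma,k,g)$ on which every skeleton search for this class makes, in expectation, at least*
$$\frac1{24}\,\gamma d^2\Big(\frac g{2k}\Big)^{k-1}$$
*tests. This holds even if the instantaneous skeleton and the innovation covariance are given in advance.*

The construction starts from $k$ independent Gaussian factors, which are not themselves nodes. The nodes are $k$ *hubs*, obtained by rotating the factors, and $m$ noisy copies of each factor, called *leaves*.

Select one leaf per factor. Given the selected leaves, the factors are still independent with equal variances, so the hubs are independent too. The same law is therefore generated by each of the $m^k$ DAGs
$$\text{selected leaves}\ \longrightarrow\ \text{hubs}\ \longrightarrow\ \text{other leaves}.$$
All of them are causally sufficient and have in-degree $k$. For a generic rotation, all are adjacency faithful.

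Now add lagged effects. Whether a lagged variable is a parent of a hub depends on the selection. To certify that the edge is present, a search must exclude every selection, and it must do so again for every lagged variable. The main work is to show that no test offers a shortcut, including tests that omit part of the past, condition on the future, or involve distant times.

### 4.2 A matching upper bound

> **Algorithm 1.**
> 1. Test each pair in $\mathbb V_t$ given all other nodes of $\mathbb P\cup\mathbb V_t$. Let $\mathcal U$ be the graph of dependent pairs.
> 2. For each $Y_t$, divide its neighbours in $\mathcal U$ into classes. The *general version* uses a single class. The *Gaussian version* uses one class per connected component of $\mathcal U-Y_t$.
> 3. For each $Y_t$, each $X$ in $\mathbb P$ or adjacent to $Y_t$ in $\mathcal U$, and each set $\mathbb L$ of at most $k$ nodes from one class (including $\mathbb L=\emptyset$), test $X\perp Y_t\mid(\mathbb P\cup\mathbb L)\setminus\{X\}$.
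> 4. Return the pairs that were never found independent.

**Theorem 2.** *The general version finds the skeleton of every model in $\mathfrak M(d,\gamma,k)$ with at most $7k^2\gamma d^{k+1}$ tests. The Gaussian version finds the skeleton of every model in $\mathfrak N(d,\gamma,k,g)$ with at most $7k^{2k}\gamma d^2g^{k-1}$ tests.*

Theorems 1 and 2 together give the following.

**Corollary 1.** *For fixed $k$ and $3k\le g\le d$, the optimal worst-case number of tests is $\Theta(\gamma d^2g^{k-1})$ on $\mathfrak N(d,\gamma,k,g)$ and $\Theta(\gamma d^{k+1})$ on $\mathfrak M(d,\gamma,k)$. The constants depend only on $k$.*

### 4.3 Comparison with the NBCB class

The next statement adapts known results to our setting. Part (i) is the classical pruning rule of Verma and Pearl (1988), which Bystrova et al. mention as a possible variant of NBCB. Part (ii) uses MARVEL.

**Proposition 1.** *Consider a model in $\mathfrak M(d,\gamma,k)$.*

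*(i) Given a causal order of $\mathbb V_t$, the whole graph can be found with $\gamma d^2+\binom d2$ tests.*

*(ii) If the model is faithful, the skeleton can be found with $O(\gamma d^2k^22^k)$ tests and no order.*

In the accounting of Bystrova et al., the order costs on the order of $d^2$ regressions. For fixed $k$ and unrestricted cycle groups, the best CB1 step thus needs a factor $\Theta(d^{k-1})$ more tests than pruning with a known order.

### 4.4 Identifiable models

Noise-based methods do not apply to general Gaussian models. Two changes to the models of Theorem 1 give identifiable ones with the same test answers.

- Rescale each series so that all noise variances are equal. This preserves every CI statement and makes the order identifiable (Peters and Bühlmann, 2014; Chen et al., 2019).
- Replace the noise terms by non-Gaussian ones with the same variances. This gives the models of VarLiNGAM (Hyvärinen et al., 2008) and preserves all partial correlations. The bound then holds when the tests and Assumption 3 are read in terms of partial correlation, the test used in the linear implementations of CBNB.

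For exact tests on nonlinear models we use a second construction. Call an SCM a *nonlinear Gaussian additive noise model* if each node is a smooth function of its parents plus independent Gaussian noise, and each function is non-affine in each argument for some value of the others. The DAG of such a model is identifiable (Peters et al., 2014, Corollary 31).

**Theorem 3.** *Let $k\ge2$ and $d\ge3k$. Consider the nonlinear Gaussian additive noise models in $\mathfrak M(d,\gamma,k)$ that have no lagged edges. Every skeleton search for this class makes, in expectation, at least $\frac13(d/2k)^k$ tests on one of them.*

Here $k$ bounds the total in-degree, so the theorem also applies to non-temporal data.

## 5 Discussion

The table summarizes the results for fixed $k$.

| Setting (Assumptions 1–3 throughout) | Number of tests |
|---|---|
| Causal order known (NBCB) | $O(\gamma d^2)$ |
| No order, full faithfulness | $O(\gamma d^2)$ |
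| No order (CBNB) | $\Theta(\gamma d^{k+1})$ |
| No order, linear Gaussian, cycle groups of size at most $g$, $3k\le g\le d$ | $\Theta(\gamma d^2g^{k-1})$ |
| No order, nonlinear Gaussian additive noise, no lagged edges, $k\ge2$ | $\Omega(d^k)$ and $O(d^{k+1})$ |

In the last row the absence of lagged edges is known, so Algorithm 1 is run with $\mathbb P=\emptyset$. When $\gamma=1$, the window graph and the extended summary causal graph coincide, so the lower bounds also apply to methods that infer the latter.

The results have three limitations. First, they count yes/no tests. They do not bound the running time of a method that uses the numerical values of covariances. Second, $k$ is an in-degree, whereas the bound of Bystrova et al. uses the maximum total degree. Our hard models have nodes of large total degree and do not contradict that bound. Third, the hard models rely on exact cancellations. Proposition 1(ii) shows that this is unavoidable, and these are cancellations that adjacency faithfulness is meant to tolerate.

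## 6 Conclusion

Under adjacency faithfulness, the sequence of the two steps of a hybrid method matters. With a causal order, the number of tests is quadratic in the number of series. Without one, its exponent grows with the instantaneous in-degree, and for Gaussian models the size of the cycle groups determines the excess. It remains open to close the factor $d$ in the last row of the table and to find the optimal dependence of the constants on $k$.

## Appendix A Proofs

### A.1 Two preliminary lemmas

**Lemma 1.** *Let $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_N$ belong to a class, with each $\mathcal M_\sigma$, $\sigma\ge1$, having a different skeleton from $\mathcal M_0$. Suppose that each elementary independence true in $\mathcal M_0$ is true in every $\mathcal M_\sigma$, and that each one false in $\mathcal M_0$ is true in at most $c$ of them. Then every skeleton search makes at least $N/(3c)$ tests on $\mathcal M_0$ in expectation.*

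*Proof.* By the chain rule, $\mathbb A\perp\mathbb B\mid\mathbb S$ is equivalent to the conjunction of the statements $A_i\perp B_j\mid\mathbb S,A_{<i},B_{<j}$. So the answer to any test differs from its answer in $\mathcal M_0$ for at most $c$ values of $\sigma$.

Run the search on $\mathcal M_0$ and on $\mathcal M_\sigma$ with the same random seed. Unless the first run contains a test whose answer differs in $\mathcal M_\sigma$, the outputs coincide and one of them is wrong. The first run therefore contains such a test with probability at least $1/3$. Summing over $\sigma$ gives the claim. ∎

**Lemma 2.** *For any finite family of positive diagonal $k\times k$ matrices there is an orthogonal matrix $R$ with the following property. Let $D$ be in the family, $F\sim N(0,D)$, $H=RF$ and $J\subsetneq\{1,\dots,k\}$. Then:*

*(a) $\operatorname{Cov}(F_i,H_a\mid H_J)\ne0$ for all $i$ and all $a\notin J$;*

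*(b) $\operatorname{Cov}(F_i,F_{i'}\mid H_J)\neq0$ for $i\ne i'$, if $J\neq\emptyset$;*

*(c) $\operatorname{Cov}(H_a,H_b\mid H_J)\ne0$ for distinct $a,b\notin J$, if $D$ is not a multiple of the identity.*

*In particular, by (a) with $J=\emptyset$, no entry of $R$ is zero.*

*Proof.* The case $k=1$ is immediate. Otherwise each quantity is analytic on the connected manifold $SO(k)$, so it suffices to give, for each separately, one $R$ at which it is nonzero. The sign of a row does not affect this, so any orthogonal $R$ will do.

For (a), take a permutation matrix with $H_a=F_i$.

For (b) and (c), take $H_a=(F_i+F_{i'})/\sqrt2$ and $H_b=(F_i-F_{i'})/\sqrt2$, and let the other coordinates of $H$ be the other factors. In (b), choose $a\in J$ and $b\notin J$, which gives $-D_iD_{i'}/(D_i+D_{i'})$. In (c), choose $i,i'$ with $D_i\neq D_{i'}$, which gives $(D_i-D_{i'})/2$. ∎

### A.2 Proof of Theorem 1

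**The innovations.** Put $m=\lfloor g/k\rfloor-1$. Since $g\ge3k$, we have $m\ge2$ and $m\ge g/(2k)$. Take $R$ from Lemma 2 for the diagonal matrices with entries in $\{1,\frac12,\dots,\frac1{m+1}\}$.

A *module* consists of the $k(m+1)\le g$ variables
$$H=RF,\qquad L_{iu}=F_i+\eta_{iu}\quad(1\le i\le k,\ 1\le u\le m),$$
where all $F_i$ and $\eta_{iu}$ are independent standard normals. The $H_a$ are its hubs, and $L_{i1},\dots,L_{im}$ form its $i$-th *family* of leaves.

Given a set of leaves containing $n_i$ members of family $i$, the factors are independent with variances $1/(1+n_i)$. For any set $\mathbb S$ of other variables, $\operatorname{Cov}(L_{iu},H_a\mid\mathbb S)=\operatorname{Cov}(F_i,H_a\mid\mathbb S)$. Lemma 2(a) therefore gives:

**(P1)** A hub and a leaf of the same module are dependent given every set of other variables.

A *selection* $T=(T_1,\dots,T_k)$ consists of one leaf from each family. Write $F=T/2+\zeta$, where $\zeta\sim N(0,I/2)$ is independent of $T$. Then
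$$H_a=\tfrac12\sum_iR_{ai}T_i+(R\zeta)_a,\qquad L_{iu}=\sum_aR_{ai}H_a+\eta_{iu}\quad(L_{iu}\ne T_i).\tag{1}$$
The $T_i$, the $(R\zeta)_a$ and the $\eta_{iu}$ of unselected leaves are jointly independent. Hence (1) is an SCM of in-degree $k$. Its skeleton joins every hub to every leaf, whatever the selection.

Let $E\in\mathbb R^d$ consist of $\lfloor d/g\rfloor$ independent modules, padded with independent standard normals. Let $\Sigma$ be its covariance and $\Omega=\Sigma^{-1}$. For a hub $a$ and a selection $T$ in its module, define vectors $w_{a,T}$ and $h_{a,T}$ by
$$w_{a,T}^\top E=H_a-\tfrac12\sum_iR_{ai}T_i=(R\zeta)_a,\qquad h_{a,T}=\Sigma w_{a,T}.$$
The support of $w_{a,T}$ is $\{H_a\}\cup T$. The vector $h_{a,T}=\operatorname{Cov}(E,(R\zeta)_a)$ equals $1/2$ at $H_a$, zero on $T$, and $R_{ai}/2$ at the unselected leaves of family $i$. Consequently:

**(P2)** Different pairs $(a,T)$ give non-proportional vectors. Neither $w_{a,T}$ nor $h_{a,T}$ is a multiple of a coordinate vector, so each is orthogonal to some vector with no zero coordinate.

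**The process.** Let the $E_t$ be independent copies of $E$. For $A=(A_1,\dots,A_\gamma)$ with $|A|:=\sum_\ell\|A_\ell\|<1$, consider the stationary solution of
$$V_t=\sum_{\ell=1}^\gamma A_\ell V_{t-\ell}+E_t .$$
Fix a selection in each module, and let $B$ be the matrix of coefficients in (1). Then
$$V_t=BV_t+\sum_\ell(I-B)A_\ell V_{t-\ell}+\xi_t,\qquad\xi_t=(I-B)E_t,\tag{2}$$
is a dynamic SCM satisfying Assumptions 1 and 2. It has at most $k$ instantaneous parents per node, and each cycle group lies within a module.

The row of $I-B$ for hub $a$ is $w_{a,T}^\top$. So the edge from $V^j_{t-\ell}$ to this hub is absent exactly when $A$ lies in the hyperplane
$$\mathcal H_\sigma=\{A:\ w_{a,T}^\top A_\ell e_j=0\},\qquad\sigma=(a,T,j,\ell).$$
By (P2) these hyperplanes are distinct. Their number is
$$N=\gamma d\,\lfloor d/g\rfloor\,k\,m^k\ \ge\ \tfrac14\gamma d^2(g/2k)^{k-1}.\tag{3}$$

**Conditional covariances.** Fix distinct nodes $X_s,Y_t$ with $s\le t$, and a possibly infinite set $\mathbb S$ of other nodes. Put $f(A)=\operatorname{Cov}(X_s,Y_t\mid\mathbb S)$.

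Let $C_r$ be the covariance matrix of $E$ given those coordinates that $\mathbb S$ contains at time $r$. It is positive definite on the remaining coordinates and zero elsewhere. Call $r$ *open* if $C_r\neq0$. Put $x=C_se_X$ and $y=C_te_Y$, so that $x_X>0$ and $y_Y>0$.

On $\ell^2(\mathbb Z;\mathbb R^d)$ define $(\mathbf Av)_r=\sum_\ell A_\ell v_{r-\ell}$. Let $\mathbf\Omega$ and $\mathbf C$ be block diagonal with blocks $\Omega$ and $C_r$. The covariance operator of the process is bounded and has the bounded inverse
$$(I-\mathbf A)^\top\mathbf\Omega(I-\mathbf A)=\mathbf\Omega-\Delta,\qquad\Delta=\mathbf\Omega\mathbf A+\mathbf A^\top\mathbf\Omega-\mathbf A^\top\mathbf\Omega\mathbf A .$$
By the Schur complement formula, the covariance given $\mathbb S$ is the inverse of the restriction of $\mathbf\Omega-\Delta$ to the complement of $\mathbb S$. The corresponding inverse for $\mathbf\Omega$ is $\mathbf C$. Hence
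$$f(A)=\sum_{n\ge0}\big[\mathbf C(\Delta\mathbf C)^n\big]_{Y_t,X_s}.\tag{4}$$

We have $\|\mathbf C\|\le\|\Sigma\|$ and $\|\Delta\|\le3\|\Omega\||A|$. So the series converges geometrically, and $f$ is analytic, on the ball
$$\mathcal B=\{A:\ |A|<1/(6\|\Sigma\|\|\Omega\|)\}.$$
With constants that do not depend on $\mathbb S$,
$$f(A)=(C_t)_{XY}+O(|A|)\quad(s=t),\qquad f(A)=y^\top\Omega A_{t-s}x+O(|A|^2)\quad(1\le t-s\le\gamma).\tag{5}$$

**Lemma 3.** *There is a non-empty open subset of $\mathcal B$ on which (2) is adjacency faithful and has all lagged edges of lag at most $\gamma$. For each $\sigma=(a,T,j,\ell)$, there is a non-empty relatively open subset of $\mathcal B\cap\mathcal H_\sigma$ on which (2), with selection $T$ in the module of $a$, is adjacency faithful and lacks only the edge from $V^j_{t-\ell}$ to hub $a$.*

*Proof.* As $\mathbb S$ varies, the leading terms in (5) range over a finite set. For an instantaneous edge, the leading term is nonzero by (P1). For a lagged pair, it is a nonzero linear form in $A$.

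Suppose that such a form vanishes on $\mathcal H_\sigma$. Then $t-s=\ell$, $x\propto e_j$ and $\Omega y\propto w_{a,T}$. Since $x_X>0$, we get $X=V^j$. The vector $\Omega y$ lists the coefficients of the residual of coordinate $Y$ of $E$ on the conditioned coordinates, so its entry at $Y$ is $1$. Thus $Y\in\{H_a\}\cup T$. But $y\propto h_{a,T}$, which vanishes on $T$, while $y_Y>0$. Hence $Y=H_a$.

We can therefore choose $A^\circ\in\mathcal H_\sigma$ at which the forms of all other lagged pairs are nonzero. Take $A=\theta A'$, with $A'\in\mathcal H_\sigma$ close to $A^\circ$ and $\theta>0$ small. By (5), all these pairs, and the endpoints of all instantaneous edges, are dependent given every $\mathbb S$. By the Markov condition, these pairs are adjacent. The first assertion follows in the same way, without the constraint $\mathcal H_\sigma$. ∎

**Lemma 4.** *Let $\mathbb S$ be finite. If $f$ is not identically zero on $\mathcal B$, then it vanishes identically on $\mathcal B\cap\mathcal H_\sigma$ for at most two values of $\sigma$.*

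*Proof.* If $f$ vanishes on $\mathcal B\cap\mathcal H_\sigma$, then every homogeneous part of its Taylor series at $0$ vanishes on $\mathcal H_\sigma$. Write $M_\ell=\Omega A_\ell$, so that $\mathcal H_\sigma=\{h_{a,T}^\top M_\ell e_j=0\}$.

*Case 1: $s<t$.* A *route* of length $n$ is a sequence $s=r_0,r_1,\dots,r_n=t$ of open times with $|r_i-r_{i-1}|\le\gamma$. The block $\Delta_{rr'}$ is zero when $|r-r'|>\gamma$, so the $n$-th term of (4) is a sum over routes of length $n$. If there is no route, then $f\equiv0$.

Otherwise let $n$ be the minimal length. Shortest routes are strictly increasing, because the strict running maxima of a route that lie below $t$, followed by $t$, again form a route. The operator $\Delta$ has no constant term, and for $r>r'$ the linear part of $\Delta_{rr'}$ is $M_{r-r'}$. So the part of $f$ of degree $n$ is
$$P=\sum_{\text{shortest routes}}y^\top M_{r_n-r_{n-1}}C_{r_{n-1}}\cdots C_{r_1}M_{r_1-r_0}\,x .$$

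If $n=1$, then $P$ is a nonzero linear form and vanishes on at most one hyperplane.

Let $n\ge2$, fix $(a,T)$ and put $h=h_{a,T}$. By (P2), choose $p\perp h$ with no zero coordinate, and with $y^\top p\ne0$ unless $y\propto h$. Then $p^\top C_rp>0$ for every open $r$. There are finitely many distinct matrices $C_r$, so we can choose $q$ near $p$ with $q^\top x\ne0$ and $q^\top C_rp>0$ for every open $r$.

Suppose first that $y$ is not proportional to $h$. Set $M_\ell=pq^\top$ for all $\ell$. This point lies in $\mathcal H_{(a,T,j,\ell)}$ for every $(j,\ell)$, and
$$P=(y^\top p)(q^\top x)\sum_{\text{shortest routes}}\ \prod_{i=1}^{n-1}q^\top C_{r_i}p\ \neq0 .$$

By (P2), $y\propto h$ holds for at most one pair $(a,T)$. For that pair, let $\ell_0$ be the last step of some shortest route, and choose $j_0$ with $(C_{t-\ell_0}p)_{j_0}\ne0$. Set
$$M_\ell=pq^\top+\theta\,\mathbf 1_{\ell=\ell_0}\,y\,e_{j_0}^\top .$$
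This point lies in $\mathcal H_{(a,T,j,\ell)}$ for every $(j,\ell)\ne(j_0,\ell_0)$. Since $y^\top p=0$,
$$P=\theta\,\|y\|^2\,(C_{t-\ell_0}p)_{j_0}\,(q^\top x)\sum\ \prod_{i=1}^{n-2}q^\top C_{r_i}p+O(\theta^2),$$
where the sum runs over the shortest routes with last step $\ell_0$. This is nonzero for small $\theta\neq0$. So at most one $\sigma$ is exceptional in Case 1.

*Case 2: $s=t$.* If $(C_t)_{XY}\ne0$, then $f(0)\ne0$, and $0$ lies in every $\mathcal H_\sigma$. Assume therefore that $(C_t)_{XY}=0$. The vectors $x$ and $y$ are linearly independent, since $C_t$ is positive definite on the unconditioned coordinates.

*Case 2a: $t-\ell$ is open for some $1\le\ell\le\gamma$.* Evaluate the quadratic part of (4) at $M_\ell=pq^\top$, with the other lags set to zero. The terms $n=1$ and $n=2$ give
$$(x^\top p)(y^\top p)\,q^\top C_{t-\ell}\,q\;-\;(x^\top q)(y^\top q)\,p^\top(\Sigma-C_{t+\ell})\,p .$$
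Choose $p$ with $(x^\top p)(y^\top p)>0$, and $q$ with no zero coordinate and $(x^\top q)(y^\top q)<0$. Since $\Sigma-C_{t+\ell}$ is positive semidefinite, the value is positive. The quadratic part is thus a nonzero quadratic form in $A$, and such a form vanishes on at most two hyperplanes.

*Case 2b: $\mathbb S\supseteq\mathbb P$.* Given the part of $\mathbb S$ up to time $t$, the vector $V_t$ has covariance $C_t$ for every $A$. If $\mathbb S$ has no later node, then $f\equiv0$.

Otherwise fix $\sigma$. By (P2), choose $b\perp w_{a,T}$ with no zero coordinate. Choose a small $q$ with $q^\top b$, $q^\top x$ and $q^\top y$ all nonzero. Set $A_1=bq^\top$ and the other lags to zero. This point lies in $\mathcal B\cap\mathcal H_\sigma$.

As $A_1^r=(q^\top b)^{r-1}bq^\top$, the later nodes of $\mathbb S$ form a vector $\beta\,(q^\top V_t)+\varepsilon$. Here $\beta\ne0$, and $\varepsilon$ is a nondegenerate Gaussian vector independent of the process up to time $t$. Conditioning on this vector replaces $C_t$ by $C_t-\kappa\,C_tqq^\top C_t$ for some $\kappa>0$. Hence $f(A)=-\kappa(q^\top x)(q^\top y)\ne0$, and no $\sigma$ is exceptional. ∎

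**End of the proof.** There are countably many elementary tests, and a nonzero analytic function on a convex open set vanishes only on a null set.

Choose $A^0$ in the first open set of Lemma 3, outside the zero set of every $f$ that is not identically zero. For each $\sigma$, choose $A^\sigma$ in the corresponding open subset of $\mathcal H_\sigma$, outside the zero set of every $f$ that is not identically zero on $\mathcal B\cap\mathcal H_\sigma$.

The resulting models $\mathcal M_0$ and $\mathcal M_\sigma$ belong to $\mathfrak N(d,\gamma,k,g)$. They share $\Sigma$ and the instantaneous skeleton, and each $\mathcal M_\sigma$ lacks a lagged edge of $\mathcal M_0$. An elementary independence true in $\mathcal M_0$ has $f\equiv0$, so it holds in all the models. One that is false in $\mathcal M_0$ holds in at most two of them, by Lemma 4. Lemma 1 gives at least $N/6$ tests, and (3) completes the proof. ∎

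### A.3 Proof of Theorem 2

**The graph $\mathcal U$.** By Assumption 3, no true edge is ever removed. In particular, $\mathcal U$ contains the instantaneous skeleton.

The law of $\mathbb P\cup\mathbb V_t$ is Markov to the finite DAG obtained by making $\mathbb P$ complete and keeping the edges into $\mathbb V_t$. So each edge of $\mathcal U$ joins two adjacent nodes, or two parents of a common child in $\mathbb V_t$. Hence $\mathcal U$ has at most $d\binom{k+1}2$ edges.

**Correctness.** Let $X$ and $Y_t$ be non-adjacent. If both lie in $\mathbb V_t$, name them so that $X$ is not a descendant of $Y_t$. Let $\mathbb L$ be the set of instantaneous parents of $Y_t$. The Markov condition gives $X\perp Y_t\mid(\mathbb P\cup\mathbb L)\setminus\{X\}$. It therefore suffices that $\mathbb L$ lie in one class, which is clear for the general version.

For the Gaussian version, call the components of the instantaneous skeleton minus $Y_t$ *branches*. Two parents of $Y_t$ in the same branch are connected in $\mathcal U-Y_t$. Two parents in different branches are non-adjacent, and $Y_t$ is their only common child in $\mathbb V_t$. Their entry in the precision matrix of $V_t$ given $\mathbb P$ is then the product of their two coefficients divided by the noise variance of $Y_t$. It is nonzero, so they are adjacent in $\mathcal U$. Thus $\mathbb L$ lies in one class.

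**Size of the classes.** In the general version a class has at most $\nu=d$ nodes. We show that $\nu=k^2g$ works in the Gaussian version.

The true neighbours of $Y_t$ in one branch share a cycle group with $Y_t$, so there are fewer than $g$ of them. An edge of $\mathcal U-Y_t$ between different branches must join two parents of $Y_t$. Hence each component of $\mathcal U-Y_t$ is a union of at most $k$ branches, and it contains at most $kg$ true neighbours of $Y_t$. Every other member of its class is a parent of one of these neighbours that is a child of $Y_t$. There are at most $k-1$ such members per child. So the class has at most $k^2g$ nodes.

**Number of tests.** A class of size $n\le\nu$ has at most $n^k\le n\nu^{k-1}$ non-empty subsets of size at most $k$. Summing over all $Y_t$ and using the bound on the edges of $\mathcal U$, the number of pairs $(Y_t,\mathbb L)$ is at most $d+k(k+1)d\nu^{k-1}$. Each is tested against at most $2\gamma d$ nodes $X$. The total is at most
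$$\tbinom d2+2(k^2+k+1)\,\gamma d^2\nu^{k-1}\le7k^2\gamma d^2\nu^{k-1}.\qquad∎$$

### A.4 Proof of Proposition 1

(i) For each $Y_t$, let $\mathbb W$ consist of $\mathbb P$ and the predecessors of $Y_t$ in the order. Test $X\perp Y_t\mid\mathbb W\setminus\{X\}$ for each $X\in\mathbb W$. The answer is "independent" for non-parents by the Markov condition, and "dependent" for parents by Assumption 3.

(ii) Mokhtarian et al. (2021) prove the following. For a faithful DAG with $p$ nodes and in-degree $\Delta$, the Markov equivalence class can be found with $O(p\Delta^22^\Delta)$ tests once each pair has been tested given all other nodes.

Fix $X\in\mathbb P$, and add $\mathbb P\setminus\{X\}$ to the conditioning set of every test among $\{X\}\cup\mathbb V_t$. A path that visits the future is blocked at a collider. A path that visits a past node other than $X$ is blocked at a conditioned parent of a node of $\mathbb V_t$. The answers are therefore the d-separations of the subgraph induced on $\{X\}\cup\mathbb V_t$, which has $d+1$ nodes and in-degree at most $k+1$.

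Apply the cited result for each of the $\gamma d$ choices of $X$. The initial tests within $\mathbb V_t$ are the same for all $X$, and each $X$ needs $d$ more. The total is $\binom d2+\gamma d\cdot O(dk^22^k)$. ∎

### A.5 Proof of Theorem 3

All models below have independent, identically distributed time slices, so it suffices to study one slice. We use $k$ hubs and $k$ families of $m=\lfloor d/k\rfloor-1\ge2$ leaves, and leave any remaining nodes isolated. Put $\varphi(z)=z+\epsilon\sin z$, $c_1=1$, and $c_i=m$ for $i\ge2$. The orthogonal matrix $R$ and the number $\epsilon>0$ are chosen below.

**The alternatives.** For a selection $T$, the model $\mathcal M_T$ has standard normal roots $T_i$ and standard normal noise terms, with
$$H_a=\sum_iR_{ai}\,i\,\varphi(T_i)+\xi_a,\qquad L_{iu}=c_i\varphi(F_i)+\xi_{iu}\quad(L_{iu}\neq T_i),$$
where $F=R^\top H$. Note that $F_i=i\,\varphi(T_i)+(R^\top\xi)_i$, where $\xi=(\xi_1,\dots,\xi_k)$. So the factors are independent.

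**The reference model.** Let $F\sim N(0,\operatorname{diag}(1+i^2))$. Regress each coordinate of $RF$ on the earlier ones to write $RF=\beta RF+\xi$, with $\beta$ strictly lower triangular and $\xi$ having independent coordinates. Define $\mathcal M_0$ by
$$H_a=\sum_{b<a}\beta_{ab}\,\varphi(H_b)+\xi_a,\qquad L_{iu}=c_i\varphi(F_i)+\xi_{iu},$$
with standard normal $\xi_{iu}$. Here $F$ is a function of the hubs:
$$F=R^\top H+\epsilon\,\Theta\sin H,\qquad\Theta=-R^\top(I-\beta)^{-1}\beta,$$
where the sine acts on each coordinate. All the models have in-degree $k$.

**Independences for every $\epsilon$.** In every model, the leaves are mutually independent given $H$. The $k$ vectors formed by a factor and its family are also mutually independent. In $\mathcal M_T$, the hubs are mutually independent given $T$. Hence the following pairs are independent:

1. two leaves, given any set that contains all hubs;
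2. two leaves of different families, given any set that contains no hub;
3. in $\mathcal M_T$ only, two hubs, given any set whose leaves are exactly $T$.

**There are no others at $\epsilon=0$.** At $\epsilon=0$ the models are Gaussian and $H=RF$. Each leaf is a nonzero multiple of its factor plus a noise term, and these noise terms are independent of each other and of $F$. For a root $T_i$ this follows by regressing it on $F_i$.

Given a set of leaves, $F$ has a diagonal covariance $D$. Let $n_i$ count the conditioned leaves of family $i$ that are not roots. Then
$$D_i^{-1}=c_i^2n_i+\begin{cases}1&\text{if a root }T_i\text{ is conditioned on},\\ 1/(1+i^2)&\text{otherwise.}\end{cases}$$
If the second case occurs for some $i$, then the fractional part of $D_i^{-1}$ differs from all the others. If it never occurs, equality of the $D_i$ requires $n_1=m^2n_i$ for all $i\geq2$. As $n_1<m$, this forces all $n_i=0$. So $D$ is a multiple of the identity only in $\mathcal M_T$, and only when the conditioned leaves are exactly $T$.

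Take $R$ from Lemma 2 for this finite family of matrices $D$. Then every elementary statement outside items 1–3 is false:

- part (a) covers a hub and a leaf;
- part (a) also gives $\operatorname{Var}(F_i\mid H_J)>0$, which covers two leaves of one family;
- part (b) covers leaves of different families;
- part (c) covers two hubs, and also shows that $\beta_{ab}\ne0$ for all $b<a$.

**There are no others for small $\epsilon$.** As $\epsilon\to0$, the joint densities converge pointwise, hence in $L^1$ by Scheffé's lemma. All marginal densities then converge in $L^1$. Suppose an independence held along a sequence $\epsilon\to0$. Along a subsequence the marginals converge almost everywhere, so the identity $p(x,y,z)p(z)=p(x,z)p(y,z)$ would pass to $\epsilon=0$. There are finitely many models and statements. For all small $\epsilon>0$, items 1–3 are therefore the only elementary independences among hubs and leaves. In particular, every model is adjacency faithful.

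**Nonlinearity.** The hub equations are non-affine in each parent, because $R_{ai}$ and $\beta_{ab}$ are nonzero. For a non-root leaf of family $i$, the second derivative of its function in $H_a$, at $H_a=0$, is
$$-c_i\,\epsilon\,\sin(F_i)\,(R_{ai}+\epsilon\Theta_{ia})^2,$$
with $\Theta=0$ in $\mathcal M_T$. Since $k\geq 2$, varying another hub makes $F_i$ take every real value. For small $\epsilon>0$ this derivative is thus not identically zero, and all the models belong to the stated class.

**Conclusion.** The hubs are adjacent in $\mathcal M_0$ and non-adjacent in every $\mathcal M_T$. The only answers that differ from those of $\mathcal M_0$ are the ones in item 3, and each of them determines $T$. Lemma 1 with $N=m^k$ and $c=1$ gives at least $m^k/3\ge\frac13(d/2k)^k$ tests. ∎
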